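\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Normal}{\mathcal N}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\Pow}{\operatorname{Pow}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hn}{\mathcal H_0}
\newcommand{\Ha}{\mathcal H_1}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\algrenewcommand{\algorithmicensure}{\textbf{Output:}}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
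\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Optimal selection of persistent effects over long follow-up\\
under finite-sample FDR control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An effect is persistent if it is positive in each of $d$ periods. We
study how to select the units with persistent effects among $m$ units,
from correlated Gaussian estimates, with false discovery rate (FDR) at
most $q$ for every configuration of the means. Mirror and maximum
$p$-value procedures select a unit only if all its estimates are
positive, so they need constant effects of about $\sqrt{2\log d}$
standard errors. We show that much weaker effects suffice when the
trajectories share a few unknown patterns, and we determine the largest
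attainable power as $m$ and $d$ grow. Outside a critical window it
equals $\min\{1,q+\pi\}$, where $\pi$ is the fraction of persistent
units for which an explicit index is small. The upper bound covers every
valid rule, even one designed for the true means. It is attained by a
polynomial-time procedure whose finite-sample FDR guarantee assumes
nothing about the means. For $m=d^\gamma$ with $1<\gamma<3$, the
required effect size is of order $(d/m)^{1/4}$. Persistence can therefore
be certified for units in which nearly half of the estimates are
negative. For weak constant effects we also obtain the exact limiting
power inside the critical window.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The achievement gap of a school district widens persistently if it grows
in every interval of a study. \citet{gang2026} asked how to find such
districts among thousands, from noisy and correlated estimates of the
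annual changes, while controlling the false discovery rate (FDR;
\citealp{bh1995}). Genes that replicate in every study and responses that
rise at every dose lead to the same question. Gang and Xia state the goal
as maximizing the expected number of true discoveries, subject to FDR
control at every fixed configuration of the means. They construct a
covariance-adjusted mirror procedure that meets the constraint and apply
it with three annual changes. They do not determine the maximum. The first
direction they name for further work is longer follow-up, handled through
a few shared trajectories. This paper determines the maximum in that
setting.

The standard test of persistence uses the largest of the $d$ one-sided
$p$-values \citep{benjamini2008}. AdaFilter \citep{wang2022}, the joint
mirror procedure \citep{deng2024} and the method of \citet{liu2026}
reduce its conservativeness by borrowing information across units. At the
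usual FDR levels these methods share a feature with that of
\citet{gang2026}: a unit can be selected only if all $d$ of its estimates
are positive. For a constant effect below $\sqrt{2\log d}$ standard errors
by a fixed factor, this event has vanishing probability. A better ranking
does not help. Empirical Bayes rules such as that of \citet{heller2014}
are free of this restriction, but their error rates rely on the fitted
model.

The restriction may look unavoidable. One nonpositive change makes a
district null, and one such change among many cannot be seen in that
district's data. A large false discovery proportion, however, requires a
reversal in many of the selected districts at once. Together these
reversals produce an excess of large residuals around the fitted
trajectories. When there is no such excess, most of the list can be
certified although no single member can.

Several earlier ideas enter our analysis. Detecting an excess of large
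residuals is a sparse mixture problem. The tail counts we use, and the
phase boundary that emerges for constant effects, come from
\citet{ingster1997} and \citet{donoho2004}. Assessing a fitted model
through independent residuals underlies honest confidence sets
\citep{li1989,robins2006,carpentier2018}, where fourth-root rates are
familiar. Selection from a confidence bound on the number of errors is
studied by \citet{genovese2006}, and splitting hypotheses into folds by
\citet{ignatiadis2021}. \citet{heller2021} and \citet{nie2023} determine
optimal FDR rules for a known two-group model and show that they may
alternate between a short list and a long one. \citet{roquain2022} study
the power lost to validity when the null distribution is unknown. To our
knowledge, the optimal power for union nulls of growing dimension, under
FDR control for all means, has not been determined before.

In this paper we introduce residual-count selection, which controls FDR in
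finite samples for all means and all known covariance matrices. We then
attach an explicit \emph{concealment index} to each persistent district.
Districts with a large index can almost all be made null without
detectably changing the distribution of the data. If the other persistent
districts form a fraction $\pi$, it follows that no valid rule has
asymptotic power above $q+\pi$. When the mean matrix has low rank, our
procedure attains this bound without knowing the patterns. The two results
match whenever few districts have an index near the critical value. We
also find the exact limiting power at the critical value for weak constant
effects, and we show that a vanishing fraction of unrestricted
trajectories restores the $\sqrt{2\log d}$ requirement.

Section~\ref{sec:problem} formulates the problem.
Section~\ref{sec:method} develops the procedure and its FDR guarantee.
Section~\ref{sec:power} determines the optimal power, and
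Section~\ref{sec:discussion} discusses the scope of the results. Proofs
are in the Appendix.

\section{Problem formulation}
\label{sec:problem}

\subsection{Model and objective}

We use the model of \citet{gang2026} and call the units districts. We
observe independent vectors
\begin{equation}
 X^{(i)}\sim\Normal_d(\Delta^{(i)},\Sigma^{(i)}),\qquad i=1,\ldots,m,
 \label{eq:model}
\end{equation}
with $m,d\ge2$ and known positive-definite covariance matrices. Let
$\Delta$ be the $m\times d$ matrix of means. Put
$\sigma_j^{(i)}=(\Sigma_{jj}^{(i)})^{1/2}$ and
$\theta_j^{(i)}=\Delta_j^{(i)}/\sigma_j^{(i)}$. Let $R^{(i)}$ be the
correlation matrix of $X^{(i)}$, and let $\kappa=\max_i\|R^{(i)}\|$ be the
largest spectral norm.

Gang and Xia assume nonpositive correlations, as holds for adjacent
differences of independent annual estimates. In that case $I-R^{(i)}$ has
nonnegative entries and largest eigenvalue below one, so $\kappa\le2$ by
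the Perron--Frobenius theorem. We allow correlations of either sign.

The persistent districts form the set
$\Ha=\{i:\min_j\Delta_j^{(i)}>0\}$, whose complement is $\Hn$. For a
possibly randomized rule $\widehat S$, define
\[
 \FDP(\widehat S)=\frac{|\widehat S\cap\Hn|}{|\widehat S|\vee1},\qquad
 \FDR_\Delta(\widehat S)=\E_\Delta\FDP(\widehat S),\qquad
 \Pow_\Delta(\widehat S)=\frac{\E_\Delta|\widehat S\cap\Ha|}{|\Ha|\vee1}.
\]
Fix $q\in(0,1)$. A rule is \emph{valid} if
$\FDR_{\Delta'}(\widehat S)\le q$ for every $\Delta'\in\R^{m\times d}$.
The value of the optimization problem posed by Gang and Xia is, after
normalization,
\begin{equation}
 \Pow^*(\Delta)=\sup\{\Pow_\Delta(\widehat S):\widehat S\text{ is valid}\}.
 \label{eq:envelope}
\end{equation}
The rule in this supremum may be designed with knowledge of $\Delta$.
Selecting all districts with probability $q$ is valid, so power $q$ is the
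trivial benchmark.

\subsection{The limit of orthant-based selection}

Call a rule \emph{orthant-based} if it selects only districts with
$X^{(i)}\in(0,\infty)^d$. Write $\phi$ and $\Phi$ for the standard normal
density and distribution function, and $\bar\Phi=1-\Phi$.

\begin{proposition}
\label{prop:orthant}
An orthant-based rule selects district $i$ with probability at most
$\kappa/\sum_{j}\bar\Phi(\theta_j^{(i)})$.
\end{proposition}

If $\kappa$ is bounded and all standardized changes are at most
$(1-\epsilon)\sqrt{2\log d}$, every orthant-based rule therefore has power
tending to zero, however many districts are observed.

\section{Residual-count selection}
\label{sec:method}

We split each observation into a fitted trajectory and an independent
residual. The fitted trajectories propose a list of districts, and the
residuals bound the number of errors in it.
Section~\ref{sec:residual} constructs the split.
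Section~\ref{sec:rule} gives the selection rule, and
Section~\ref{sec:learn} specifies how the patterns are learned.

\subsection{Residual construction}
\label{sec:residual}

Assign the districts to two folds by independent fair coins. For fold $f$,
let $V_f\subseteq\R^d$ be a subspace of dimension at most $r$, computed
without the observations in that fold. For district $i$ in fold $f$, let
$P^{(i)}$ be the generalized least squares projection onto $V_f$, that is,
the orthogonal projection for the inner product
$u^\T(\Sigma^{(i)})^{-1}u'$. Put
$\Omega^{(i)}=P^{(i)}\Sigma^{(i)}P^{(i)\T}$. With
$z=\sqrt r+2\sqrt{\log m}$ and independent auxiliary draws
$\xi^{(i)}\sim\Normal_d(0,\Omega^{(i)})$, define the margins and residuals
\begin{equation}
 b_j^{(i)}=\min\Biggl\{2\sqrt{\log d},\
   \frac{(P^{(i)}X^{(i)})_j-z(\Omega_{jj}^{(i)})^{1/2}}{\sigma_j^{(i)}}
   \Biggr\},\qquad
 Y_j^{(i)}=\frac{(X^{(i)}-P^{(i)}X^{(i)}+\xi^{(i)})_j}{\sigma_j^{(i)}}.
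 \label{eq:split}
\end{equation}
The auxiliary draw restores the noise removed by the projection. Let
$t_j^{(i)}=(\Delta^{(i)}-P^{(i)}\Delta^{(i)})_j/\sigma_j^{(i)}$. Let
$\mathcal M_f$ be the sigma-field generated by the fold assignment, $V_f$,
and the fitted vectors $P^{(i)}X^{(i)}$ of fold $f$.

\begin{proposition}
\label{prop:split}
Given $\mathcal M_f$, the residual vectors of fold $f$ are independent and
$Y^{(i)}\sim\Normal_d(t^{(i)},R^{(i)})$. With probability at least $1-1/m$,
\begin{equation}
 |\{P^{(i)}(X^{(i)}-\Delta^{(i)})\}_j|\le z(\Omega_{jj}^{(i)})^{1/2}
 \quad\text{for all }i,j.
 \label{eq:fit-event}
\end{equation}
On this event, $\Delta_j^{(i)}\le0$ implies $t_j^{(i)}\le-b_j^{(i)}$.
\end{proposition}

Thus a null district with positive margins has a residual whose mean is
displaced by at least the corresponding margin. This holds whether or not
$V_f$ describes the true trajectories.

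\subsection{The selection rule}
\label{sec:rule}

Put $s=\sqrt{2\log m}$ and let $Z$ be standard normal. For a margin $b>0$,
define the threshold $x(b)=b+1+\min\{b,(s-2)_+\}$ and the quantities
\[
 p(b)=2\bar\Phi\{x(b)\},\qquad
 D(b)=\Prob\{|b+Z|>x(b)\}-p(b),\qquad
 v(b)=p(b)/D(b)^2.
\]
The weighted count
\begin{equation}
 \psi_b(y)=\frac{\one\{|y|>x(b)\}-p(b)}{D(b)}
 \label{eq:count}
\end{equation}
has mean zero and variance at most $v(b)$ for a centered residual. Its mean
is never negative, and it is at least one for a residual displaced by $b$
or more.

\begin{definition}
Let $\zeta=(\log m)^2/\sqrt{m\wedge d}$ and fix $\eta\in(0,1)$. The
\emph{eligible set} and its \emph{core} are
\[
 \mathcal I=\{i:\min_j b_j^{(i)}\ge\zeta\},\qquad
 \mathcal A=\Bigl\{i\in\mathcal I:\sum_{j}v(b_j^{(i)})\le\eta^3m,\quad
   \max_j\frac1{D(b_j^{(i)})}\le\eta^2m\Bigr\}.
\]
\end{definition}

The core contains the districts whose counts are precise enough to be
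pooled. We bound its number of null districts by
\[
 \widehat N=2\eta m+2\Bigl\{\sum_{i\in\mathcal A}\sum_{j=1}^d
       \psi_{b_j^{(i)}}(Y_j^{(i)})\Bigr\}_+ ,
\]
and we charge every district outside it as an error. Set
$\widehat{\FDP}(\varnothing)=0$ and, for nonempty $S\supseteq\mathcal A$,
\[
 \widehat{\FDP}(S)=\min\Bigl\{1,\frac{\widehat N+|S\setminus\mathcal A|}{|S|}\Bigr\}.
\]
Let $\delta=8\kappa\eta+1/m$. If $\delta\ge q$, select nothing. Otherwise
choose probabilities $\alpha_S$ on $\{\varnothing,\mathcal A,\mathcal I\}$ to
\begin{equation}
 \text{maximize}\quad\sum_S\alpha_S|S|
 \qquad\text{subject to}\qquad
 \sum_S\alpha_S\widehat{\FDP}(S)\le q-\delta,
 \label{eq:lp}
\end{equation}
and draw $\widehat S$ with these probabilities.

\begin{theorem}
\label{thm:fdr}
Assume \eqref{eq:model}. For every $m$, $d$ and $\eta$, and every method of
computing $V_f$ without the observations of fold $f$, the rule
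\eqref{eq:lp} satisfies $\FDR_\Delta(\widehat S)\le q$ for all
$\Delta\in\R^{m\times d}$.
\end{theorem}

\begin{algorithm}[H]
\caption{Residual-count selection}
\label{alg:main}
\begin{algorithmic}[1]
\Require Pairs $\{(X^{(i)},\Sigma^{(i)})\}_{i=1}^m$, rank bound $r$,
tolerance $\eta$, and level $q$.
\Ensure Selected set $\widehat S$.
\State Draw the folds and compute $V_1,V_2$ as in Section~\ref{sec:learn}.
\State Compute the margins and residuals in \eqref{eq:split}, the sets
$\mathcal I$ and $\mathcal A$, and the bound $\widehat N$.
\State Return $\varnothing$ if $\delta\ge q$; otherwise draw $\widehat S$
from the solution of \eqref{eq:lp}.
\end{algorithmic}
\end{algorithm}

\subsection{Learning the patterns}
\label{sec:learn}

Take a matrix $\Sigma_0$ with $\Sigma^{(i)}\preceq\Sigma_0$ for all $i$.
Add independent $\Normal_d(0,\Sigma_0-\Sigma^{(i)})$ noise to $X^{(i)}$ and
multiply by $\Sigma_0^{-1/2}$. The resulting vector $\widetilde X^{(i)}$
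has identity covariance. Let $\widetilde V_f$ be the span of the $r$
leading eigenvectors of $\sum_i\widetilde X^{(i)}\widetilde X^{(i)\T}$,
where the sum runs over districts outside fold $f$, and set
$V_f=\Sigma_0^{1/2}\widetilde V_f$. The procedure needs no grid, and its
running time is polynomial in $m$ and $d$.

\section{Optimal power}
\label{sec:power}

All limits are taken as $m\to\infty$. The dimension, means and covariance
matrices may depend on $m$. The numbers $q$, $r$ and $K>1$ are fixed.

\subsection{The concealment index}
\label{sec:index}

\begin{definition}
For $\theta\in(0,\infty)^d$, the \emph{concealment index} is
\begin{equation}
 \Gamma(\theta)=\frac1m\sum_{j=1}^d\omega(\theta_j),\qquad
 \omega(\mu)=\frac{\exp\{\frac12(\mu-\sqrt{2\log m})_+^2\}}
                  {e^{\mu^2}-1-\mu^2}.
 \label{eq:index}
\end{equation}
For $c,\tau>0$, let $\pi(c,\tau)$ be the fraction of districts $i\in\Ha$
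with $\Gamma(c\,\theta^{(i)})\le\tau$.
\end{definition}

Informally, $\omega(\theta_j)/m$ is the largest rate at which changes of
size $\theta_j$ can be erased without $m$ districts jointly revealing it.
The index adds these rates over the intervals. It is large when a reversal
can be hidden in the district. Our first result shows that such districts
contribute at most $q$ to the power. It uses one condition.

\begin{enumerate}
\item[(C1)] $m^{1/K}\le d\le m^K$, $\ \kappa\le K$, and $|\Ha|\ge m/K$.
\end{enumerate}

\begin{theorem}
\label{thm:converse}
Assume \textup{(C1)}. Fix $\epsilon>0$ and let $\tau=\tau_m\to0$. Every
sequence of rules satisfies
\[
 \Pow_\Delta(\widehat S)\le\pi(1+\epsilon,1/\tau)
       +\sup_{\Delta'}\FDR_{\Delta'}(\widehat S)+o(1).
\]
In particular,
$\Pow^*(\Delta)\le\min\{1,\ q+\pi(1+\epsilon,1/\tau)\}+o(1)$.
\end{theorem}

This bound places no structure on $\Delta$. To attain it without knowing
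$\Delta$, we assume that the trajectories share a few patterns.

\begin{enumerate}
\item[(C2)] The matrix $\Sigma_0$ has unit diagonal, and
$\Sigma_0/K\preceq\Sigma^{(i)}\preceq\Sigma_0$ for all $i$.
\item[(C3)] $\Delta$ has rank at most $r$. The orthogonal projections onto
its row space and its column space have diagonal entries at most $K/d$ and
$K/m$, respectively.
\item[(C4)] All but $o(m)$ districts in $\Ha$ have
$\min_j\theta_j^{(i)}\ge2\zeta$.
\end{enumerate}

For adjacent differences, (C2) holds after a common rescaling if the annual
standard errors are within a constant factor of one another. Condition
(C3) is the incoherence condition of \citet{candes2009}. It requires no
smoothness of the patterns and no gap between singular values. Condition
(C4) permits effects that vanish at a polynomial rate.

\begin{theorem}
\label{thm:attain}
Assume \textup{(C1)--(C4)}. Let $\tau=\tau_m\to0$ with $\tau\ge1/\log m$,
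and run Algorithm~\ref{alg:main} with $\eta=\tau^{1/4}$. For every fixed
$\epsilon\in(0,1)$,
\[
 \Pow_\Delta(\widehat S)\ge\min\{1,\ q+\pi(1-\epsilon,\tau)\}-o(1).
\]
Moreover, with probability tending to one, $\mathcal I\subseteq\Ha$ and
$|\Ha\setminus\mathcal I|=o(m)$.
\end{theorem}

In both theorems $\epsilon$ is arbitrarily small and $\tau$ may vanish
arbitrarily slowly. Suppose that $\pi(1-\epsilon,\tau)$ and
$\pi(1+\epsilon,1/\tau)$ approach a common value $\pi$ as $m\to\infty$ and
then $\epsilon\downarrow0$. Then
\begin{equation}
 \lim\Pow^*(\Delta)=\lim\Pow_\Delta(\widehat S)=\min\{1,\ q+\pi\}.
 \label{eq:main}
\end{equation}
One procedure is thus asymptotically as powerful as the best valid rule
designed for the true means.

The theorems also separate recovery from certification. The eligible set
identifies almost exactly the persistent districts, even if all their
indices diverge. In that case, however, Theorem~\ref{thm:converse} shows
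that any rule reporting this set with high probability has worst-case FDR
tending to one.

\subsection{Varying signal strength}
\label{sec:signal}

The index gives explicit thresholds when each gap grows at a constant
rate. Let $\one\in\R^d$ be the vector of ones, and define
\[
 \rho(\gamma)=
 \begin{cases}
 \sqrt{2+2\gamma}-\sqrt{2\gamma},&0<\gamma\le1/3,\\
 \sqrt{1-\gamma},&1/3<\gamma<1.
 \end{cases}
\]

\begin{corollary}
\label{cor:phase}
Assume \textup{(C1)} and $\log m/\log d\to\gamma\in(0,3)$. Let every
$\Sigma^{(i)}$ equal a correlation matrix $R$, and let
$\Delta^{(i)}=\mu B_i\one$ with $\mu>0$ and $|B_i|\le K$. Suppose that the
empirical distribution of the positive $B_i$ converges to a continuous
distribution function $F$.
\begin{enumerate}
\item[(a)] If $\gamma<1$ and $\mu=\sqrt{\log d}$, then \eqref{eq:main} holds
with $\pi=1-F\{\rho(\gamma)\}$. Every orthant-based rule has power at most
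$1-F(\sqrt2)+o(1)$.
\item[(b)] Let $\mu$ be bounded. If $m\mu^4/d\to0$, then
$\Pow^*(\Delta)\to q$. If $m\mu^4/d\to\infty$, then
Algorithm~\ref{alg:main} has power tending to one when $\tau\to0$ slowly
enough. In both cases every orthant-based rule has power tending to zero.
\end{enumerate}
\end{corollary}

The curve $\rho$ lies below $\sqrt2$ for every $\gamma>0$. It is the
Ingster--Donoho--Jin boundary for $m$ signals among $md$ coordinates,
which corresponds to one hidden reversal per district. For part (b), take
$m=d^2$ and $\mu=d^{-1/5}$. Each estimated change of a persistent district
is then negative with probability tending to $1/2$. Nevertheless, a valid
rule selects almost all persistent districts.

When $m\mu^4/d$ has a finite positive limit, the two bounds of
Section~\ref{sec:index} do not match. The next theorem gives the exact
value in this window for weak, identical effects. For a correlation matrix
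$R$, define
\begin{equation}
 c(R)=\min\{\tr(RC^{-1}RC^{-1}):\ C\succ0,\ C_{jj}\le1\text{ for all }j\}.
 \label{eq:cR}
\end{equation}

\begin{theorem}
\label{thm:window}
Assume \textup{(C1)}. Let $\Sigma^{(i)}=R$ for all $i$, and let
$\Delta^{(i)}=\mu\one$ for all $i\in\Ha$. If $\mu\to0$ and
$|\Ha|\mu^4/\{2c(R)\}\to h^2$ with $0<h<\infty$, then
\begin{equation}
 \Pow^*(\Delta)\longrightarrow
 \inf_{q<u\le1}\Phi\{\Phi^{-1}(q/u)+uh\}.
 \label{eq:window}
\end{equation}
For independent errors, $c(R)=d$. For adjacent differences of equally
precise annual estimates, where $R_{j,j+1}=-1/2$,
\[
 \frac{c(R)}d\longrightarrow
 \Bigl\{\frac1\pi\int_0^\pi(1-\cos x)^{2/3}\,dx\Bigr\}^3\approx0.78.
\]
\end{theorem}

The limit in \eqref{eq:window} rises from $q$ to one as $h$ increases. The
correlations, which do not appear in the index, affect the power inside
the window through $c(R)$.

\subsection{Departures from the shared patterns}

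The FDR guarantee holds under any departure from low rank. The power
guarantee cannot be extended to arbitrary departures, even in a vanishing
fraction of the districts.

\begin{theorem}
\label{thm:barrier}
Let $m^{1/K}\le d\le m^K$, $\kappa\le K$, and
$0<\mu\le(1-\epsilon)\sqrt{2\log d}$ for a fixed $\epsilon\in(0,1)$. For
every sequence of valid rules there are mean matrices $\Delta$ such that
$\theta^{(i)}=\mu\one$ for all but $o(m)$ districts and
$\Pow_\Delta(\widehat S)\le q+o(1)$.
\end{theorem}

The threshold $\sqrt{2\log d}$ of the mirror procedure is therefore
unavoidable in the worst case over such matrices. The gains in
Corollary~\ref{cor:phase} come from the shared patterns.

\section{Discussion}
\label{sec:discussion}

Over long follow-up, the evidence for persistence can lie in a list of
districts when it is absent from each member. The concealment index
measures how many districts this takes. Together with
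Algorithm~\ref{alg:main}, it solves the optimization problem of
\citet{gang2026} asymptotically for low-rank means outside the critical
window.

The results have definite limits. The power statements are asymptotic, the
constants in the algorithm are conservative, and we report no numerical
study. The procedure is not a replacement for the mirror method with three
annual changes. Theorem~\ref{thm:window} treats the critical window only
for identical weak effects, and the rule in its proof is designed for the
true means. Heterogeneous effects and adaptation inside the window remain
open.

As in \citet{nie2023}, full optimality for FDR uses a random choice between
two lists. An analyst may prefer to add eligible districts to the core for
as long as $\widehat{\FDP}\le q-\delta$, selecting nothing if the core
itself fails this condition. The proof of Theorem~\ref{thm:fdr} shows that
this rule is valid and that its FDP exceeds $q$ with probability at most
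$\delta$. Finally, the residual counts depend on Gaussian tails and known
variances. Estimated standard errors are a natural next question.

\appendix
\section{Proofs}

We write $n=|\Ha|$ and $\|u\|_\Sigma^2=u^\T\Sigma^{-1}u$. Outside
Section~\ref{app:window}, $C$ denotes a constant that depends only on $K$,
$r$ and $\epsilon$ and may change from line to line.

\subsection{Proof of Proposition~\ref{prop:orthant}}

We use a standard consequence of Mehler's formula.

\begin{lemma}
\label{lem:var}
Let $Y$ be Gaussian with correlation matrix $R$. For square-integrable
functions $f_j$, we have
$\Var\sum_jf_j(Y_j)\le\|R\|\sum_j\Var f_j(Y_j)$.
\end{lemma}

\begin{proof}
Expand each $f_j$ in orthonormal Hermite polynomials of the standardized
$Y_j$, and let $a_k\in\R^d$ collect the coefficients of degree $k$. The
variance of the sum is $\sum_{k\ge1}a_k^\T R^{\circ k}a_k$, where $\circ$
denotes the entrywise product. By the Schur product theorem,
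$\|R\|I-R^{\circ k}=(\|R\|I-R)\circ R^{\circ(k-1)}\succeq0$.
\end{proof}

\begin{proof}[Proof of the proposition]
Let $N$ count the nonpositive coordinates of $X^{(i)}$. Then
$\E N=\sum_j\bar\Phi(\theta_j^{(i)})$, and $\Var N\le\kappa\E N$ by the
lemma. Chebyshev's inequality gives $\Prob(N=0)\le\kappa/\E N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:split}}

\begin{proof}
Condition on the folds and on $V_f$, and omit the district index. Let the
columns of $B$ be a basis of $V_f$ with $B^\T\Sigma^{-1}B=I$. Then
$P=BB^\T\Sigma^{-1}$ and $P\Sigma=\Sigma P^\T=\Omega=BB^\T$. Hence $PX$ and
$(I-P)X$ are independent, and the latter has covariance $\Sigma-\Omega$.
Adding $\xi$ and standardizing proves the first assertion.

The identity $\Omega=BB^\T$ also gives
\begin{equation}
 \Omega_{jj}=\max\{u_j^2:u\in V_f,\ \|u\|_\Sigma\le1\}.
 \label{eq:leverage}
\end{equation}
The variable $\|P(X-\Delta)\|_\Sigma^2$ is chi-squared with at most $r$
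degrees of freedom. By Gaussian concentration it exceeds $z^2$ with
probability at most $m^{-2}$. A union bound proves \eqref{eq:fit-event}.
On that event $(P\Delta)_j/\sigma_j\ge b_j$, so $t_j\le\theta_j-b_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fdr}}

\begin{proof}
Put $g_b(t)=\E\psi_b(t+Z)$ and $x=x(b)$. Differentiating
$\Prob(|t+Z|>x)$ in $t$ gives
\begin{equation}
 D(b)\,g_b(t)=2\phi(x)\int_0^{|t|}e^{-u^2/2}\sinh(xu)\,du.
 \label{eq:g}
\end{equation}
Since $g_b(b)=1$, it follows that $g_b(t)\ge\one\{|t|\ge b\}$. Also,
\[
 \Var\psi_b(t+Z)\le\frac{\Prob(|t+Z|>x)}{D(b)^2}=v(b)+\frac{g_b(t)}{D(b)}.
\]

Let $T_f$ be the sum of the counts $\psi_{b_j^{(i)}}(Y_j^{(i)})$ over the
core districts of fold $f$. These districts and their margins are
$\mathcal M_f$-measurable. Put $G_f=\E(T_f\mid\mathcal M_f)\ge0$.
Proposition~\ref{prop:split}, Lemma~\ref{lem:var} and the definition of the
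core yield
\begin{equation}
 \Var(T_f\mid\mathcal M_f)\le\kappa(\eta^3m^2+\eta^2mG_f)
   =\kappa\eta^2m(G_f+\eta m).
 \label{eq:varT}
\end{equation}
The event $G_f>2T_f+\eta m$ is the event $G_f-T_f>(G_f+\eta m)/2$. By
Chebyshev's inequality its conditional probability is at most
$4\kappa\eta^2m/(G_f+\eta m)\le4\kappa\eta$.

On the event \eqref{eq:fit-event}, every null district in the core
contributes at least one to $G_1+G_2$. Thus, with probability at least
$1-\delta$,
\[
 |\mathcal A\cap\Hn|\le G_1+G_2\le\widehat N.
\]
On this event $\FDP(S)\le\widehat{\FDP}(S)$ for all $S\supseteq\mathcal A$,
so the FDP averaged over the final draw is at most $q-\delta$. Off the
event it is at most one. Hence the FDR is at most $q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

The paving theorem of \citet{marcus2015} states the following. For each
$a>0$ there is an integer $k$ such that the indices of any symmetric matrix
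$A$ with zero diagonal can be partitioned into at most $k$ blocks $J$ with
$\|A_{JJ}\|\le a\|A\|$. We use it to reduce to independent errors.

\begin{lemma}
\label{lem:embed}
Let $\sigma\in(0,1)$, let $\theta\in\R^d$, and let $R$ be a correlation
matrix with $\|R\|\le K$. There is a partition of $\{1,\ldots,d\}$ into at
most $k=k(\sigma,K)$ blocks with the following property. For each block
$J$ there are vectors $\theta(T)\in\R^d$, $T\in\R^J$, with
$\theta(0)=\theta$ and $\theta(T)_J=\theta_J+\sigma T$, and there is a
Markov kernel that maps $\Normal(T,I_J)$ to $\Normal_d(\theta(T),R)$ for
every $T$.
\end{lemma}

\begin{proof}
Pave $R-I$ so that $R_{JJ}\succeq\sigma^2I$ on each block, and put
$\theta(T)=\theta+\sigma R_{\cdot J}R_{JJ}^{-1}T$. From
$W\sim\Normal(T,I_J)$, form $\theta_J+\sigma W$ and add independent
$\Normal(0,R_{JJ}-\sigma^2I)$ noise. This produces the coordinates in $J$.
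Under $\Normal_d(\theta(T),R)$, the conditional law of the other
coordinates given these does not depend on $T$, so they can be simulated.
\end{proof}

Write $\Hel^2$ for $\int(\sqrt f-\sqrt g)^2$. This distance is subadditive
over products and does not increase under a Markov kernel, and $\Hel$
bounds the total variation distance. If the likelihood ratio is $1+\chi$,
then $\Hel^2\le\E\min(\chi^2,|\chi|)\le\E|\chi|^{1+a}$ for $0\le a\le1$.

\begin{proof}[Proof of the theorem]
Let $\mathcal L=\{i\in\Ha:\Gamma((1+\epsilon)\theta^{(i)})>1/\tau\}$. Fix
$i\in\mathcal L$, put $\mu_j=(1+\epsilon)\theta_j^{(i)}$, and apply
Lemma~\ref{lem:embed} with $\sigma=1/(1+\epsilon)$. The vector $\theta(T)$
is null whenever $T_j=-\mu_j$ for some $j$. In Steps 1 and 2 we construct a
block $J$ and a random $T$ such that, uniformly over $i\in\mathcal L$,
\begin{equation}
 \Prob\{\theta(T)\text{ is null}\}\to1,\qquad
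 \Hel^2\{\E\Normal(T,I_J),\ \Normal(0,I_J)\}=o(1/m).
 \label{eq:hide}
\end{equation}
We use the elementary facts that $\omega$ is decreasing, that
$\omega(\mu)\le2/\mu^4$ for $\mu\le s$, and that
$e^{\mu^2}-1-\mu^2\ge e^{\mu^2}/4$ for $\mu\ge1$.

\emph{Step 1. One very weak change.}
Suppose that $\omega(\mu_j)/m\ge\tau^{-1/2}$ for some $j$. For large $m$
this forces $\mu_j<1$ and $m\mu_j^4\le2\sqrt\tau$. Take the block that
contains $j$ and put $\beta=\tau^{1/8}$. Let $T_j=-\mu_j$ with probability
$1-\beta$ and $T_j=\mu_j(1-\beta)/\beta$ otherwise, and set the other
coordinates to zero. Then $\E T_j=0$, $\E T_j^2\le\mu_j^2/\beta$ and
$|T_j|\le1$. With an independent copy $T_j'$,
\[
 \E\chi^2=\E e^{T_jT_j'}-1\le(\E T_j^2)^2\le2\tau^{1/4}/m.
\]
This proves \eqref{eq:hide} in the present case.

\emph{Step 2. Many changes.}
Suppose instead that $\omega(\mu_j)/m<\tau^{-1/2}$ for all $j$. Coordinates
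with $\mu_j>2\sqrt{\log d}$ have $\omega(\mu_j)\le4d^{-2}$. Set $T_j=0$
for them and omit them from the sums below. Some block $J$ then has
$\Gamma_J:=\sum_{j\in J}\omega(\mu_j)/m\ge1/(2k\tau)$. Put
\[
 L=\log(1/\tau),\qquad u=L/\Gamma_J\le2k\tau L,\qquad p_j=u\,\omega(\mu_j)/m.
\]
Then $\sum_{j\in J}p_j=L$ and $\max_jp_j\le2k\sqrt\tau L\to0$.
Independently over $j\in J$, let $T_j$ equal $\mu_j$ and $-\mu_j$ with
probability $p_j$ each, and zero otherwise. The vector $\theta(T)$ is null
with probability at least $1-e^{-L}$.

The likelihood ratio for coordinate $j$ is $1+\chi_j$, where
$\chi_j=2p_j\{e^{-\mu_j^2/2}\cosh(\mu_jZ)-1\}$. If $\mu_j\le s$, then
\[
 \E\chi_j^2=4p_j^2(\cosh\mu_j^2-1)\le4p_j^2/\omega(\mu_j)=4p_ju/m.
\]
If $\mu_j>s$, take $a=s/\mu_j$, which is at least $a_0=(2K)^{-1/2}$. In this
range $p_j\le4u\exp(-\mu_j^2/2-\mu_js)$. Minkowski's inequality gives
$\|\chi_j\|_{1+a}\le4p_je^{a\mu_j^2/2}$, and therefore
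\[
 \E|\chi_j|^{1+a}\le16p_j\bigl\{p_je^{(\mu_j^2+\mu_js)/2}\bigr\}^a
 \le64p_ju^ae^{-s^2/2}\le64p_ju^{a_0}/m.
\]
Summing over $j$ bounds the squared Hellinger distance by
$64Lu^{a_0}/m=o(1/m)$. This proves \eqref{eq:hide}.

\emph{Step 3. The FDR constraint.}
Perturb the districts in $\mathcal L$ independently in this way, keep the
others fixed, and call the random mean matrix $\Delta'$. By
\eqref{eq:hide}, the marginal law of the data is within total variation
distance $o(1)$ of its law under $\Delta$. The number $N'$ of districts in
$\mathcal L$ that remain persistent has $\E N'=o(n)$.

Let $\Hn$ and $\Ha$ still refer to $\Delta$, and let $N''$ count the
members of $\widehat S\cap\Ha$ that are null under $\Delta'$. Then the FDP
under $\Delta'$ is
\begin{equation}
 \frac{N''+|\widehat S\cap\Hn|}{|\widehat S|\vee1}
 \ge\frac{N''}{|\widehat S\cap\Ha|\vee1},
 \label{eq:fdp-lower}
\end{equation}
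and the right side is at least $(|\widehat S\cap\mathcal L|-N')/n$. Taking
expectations and changing measure gives
\[
 \E_\Delta|\widehat S\cap\mathcal L|/n
 \le\sup_{\Delta'}\FDR_{\Delta'}(\widehat S)+o(1).
\]
The other persistent districts add at most $\pi(1+\epsilon,1/\tau)$ to the
power.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attain}}

\begin{lemma}
\label{lem:tail}
Assume \textup{(C1)}, and put $w(b)=x(b)^2p(b)/D(b)$. The following hold
for large $m$ and all $b,b'\in(0,2\sqrt{\log d}\,]$.
\begin{enumerate}
\item[(a)] $v(b)\le C\omega((1-\epsilon)b)$ and
$w(b)\le C\min\{v(b),\sqrt{v(b)}\}$.
\item[(b)] $1/D(b)\le C\sqrt{v(b)}$ if $b\le1$, and
$1/D(b)\le Cmse^{-s}$ if $b\ge1$.
\item[(c)] $g_b(t)\le2w(b)t^2$ if $x(b)|t|\le1$.
\item[(d)] If $1/2\le b'/b\le2$ and $|b-b'|\le1/s$, then $v(b')\le Cv(b)$
and $w(b')\le Cw(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $s\ge3$, and write $x=x(b)$ and $y=x-b=1+\min(b,s-2)$. Then
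$1\le y\le s-1$, and $x\le Cy$ because $b\le Cs$. For $b\le1$ we have
$x\le3$, and \eqref{eq:g} gives $D(b)\asymp b^2$. For $b\ge1$ we have
$y\ge2$ and $\bar\Phi(x)\le e^{-2}\bar\Phi(y)$, while
$D(b)=\bar\Phi(y)+\bar\Phi(x+b)-2\bar\Phi(x)$. Hence, with absolute
constants,
\begin{equation}
 D(b)\asymp(b\wedge1)^2\,\bar\Phi(y).
 \label{eq:D}
\end{equation}
We also use $\phi(u)/(2u)\le\bar\Phi(u)\le\phi(u)/u$ for $u\ge1$. These
facts give (b). They give (d) as well, since $x$ and $y$ are Lipschitz in
$b$ and at most $Cs$.

For $b\le1$, we have $v(b)\le Cb^{-4}\le C\omega(b)$. For $b\ge1$,
\[
 v(b)\le Cy^2e^{y^2-(b+y)^2/2}=Cy^2e^{(b-y)^2/2-b^2}\le Ce^{Cb}\omega(b),
\]
because $y\le b+1$ and $|b-y|\le(b-s)_++1$. Since $(\log\omega)'(b)\le-b$,
we have $\omega(b)\le e^{-\epsilon b^2/2}\omega((1-\epsilon)b)$. This proves
the first part of (a). For the second, write
$w=x^2D\cdot v=x^2\sqrt p\cdot\sqrt v$. Both prefactors are bounded, the
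first by \eqref{eq:D} and $x\le Cy$. Finally, if $x|t|\le1$, then
\eqref{eq:g} is at most $2x\phi(x)t^2\le2x^2p(b)t^2$, which is (c).
\end{proof}

\begin{proof}[Proof of the theorem]
Since $\pi(1-\epsilon,\tau)$ decreases in $\epsilon$, we may assume
$\epsilon\le1/4$. ``With high probability'' means with probability tending
to one. Put $\nu=\sqrt{d/m}+d/m$. Steps 1 and 2 apply to each fold $f$.

\emph{Step 1. Distance from the learned subspace.}
The rate below is familiar from singular subspace estimation
\citep{cai2018}; we derive a form that needs no spectral gap. Let
$\Theta=\Delta\Sigma_0^{-1/2}$, and let $\Theta_-$ consist of its rows
outside fold $f$. The corresponding vectors $\widetilde X^{(i)}$ form a
matrix $\Theta_-+W$, where $W$ has independent standard normal entries. Let
$Q$ be the projection onto the column space of $\Theta_-$, let $k$ be the
rank of $I-Q$, and put
\[
 F=\Theta_-+QW,\qquad H=W^\T(I-Q)W-kI_d.
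\]
Then $(\Theta_-+W)^\T(\Theta_-+W)-kI_d=F^\T F+H$. The standard bound for
Gaussian sample covariance matrices \citep[Theorem~4.6.1]{vershynin2018}
gives $\|H\|\le C(\sqrt{md}+d)=Cm\nu$ with high probability. Since $Q$ has
rank at most $r$, also $\|QW\|^2\le Cd$ with high probability.

The matrix $F$ has rank at most $r$, so the $(r+1)$th eigenvalue of
$F^\T F+H$ is at most $\|H\|$. A unit vector $u\perp\widetilde V_f$
therefore satisfies $\|Fu\|^2\le2\|H\|$, and hence
$\|\Theta_-u\|^2\le Cm\nu$. If $\Pi$ is the projection onto
$\widetilde V_f^\perp$, this says $\|\Theta_-\Pi\|^2\le Cm\nu$.

Write $\Theta=UB$, where the columns of $U$ are an orthonormal basis of the
column space of $\Delta$. By (C3), the rows $u_i$ of $U$ satisfy
$\|u_i\|^2\le K/m$. The sum of $u_iu_i^\T$ over districts outside fold $f$
has mean $I/2$, and its mean squared Frobenius deviation is at most
$\sum_i\|u_i\|^4\le Kr/m$. It thus dominates $I/4$ with high probability.
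Then $\|B\Pi\|^2\le4\|\Theta_-\Pi\|^2$, and every row of $\Theta\Pi$ has
squared norm at most $C\nu$. By (C2) and the least squares property of
$P^{(i)}$, every district in fold $f$ satisfies
\begin{equation}
 \|(I-P^{(i)})\Delta^{(i)}\|_{\Sigma_0}^2
 \le\min_{u\in V_f}\|\Delta^{(i)}-u\|_{\Sigma^{(i)}}^2
 \le K\min_{u\in V_f}\|\Delta^{(i)}-u\|_{\Sigma_0}^2\le C\nu.
 \label{eq:distance}
\end{equation}

\emph{Step 2. The error is spread over the intervals.}
Let $V$ be the row space of $\Delta$, let $\widetilde V=\Sigma_0^{-1/2}V$,
and define
\[
 \ell_j=\max\{u_j^2:u\in V+V_f,\ \|u\|_{\Sigma_0}\le1\}.
\]
This is the squared length of the projection of the unit vector
$\Sigma_0^{1/2}e_j$ onto $\widetilde V+\widetilde V_f$. That space is the
orthogonal sum of $\widetilde V$ and the projection $V'$ of
$\widetilde V_f$ onto $\widetilde V^\perp$. By (C1) and (C2),
$\|\Sigma_0\|\le K^2$. By (C3), the part of $\ell_j$ due to $\widetilde V$
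is therefore at most $K^3/d$.

Condition on an assignment with at least $r$ districts in each fold, so
that $\widetilde V_f$ is almost surely unique. The law of $\Theta_-+W$ is
invariant under orthogonal maps of $\R^d$ that fix $\widetilde V$
pointwise. Given its dimension, which is at most $r$, the subspace $V'$ is
therefore uniformly distributed in $\widetilde V^\perp$. The second moment
and tail bounds for a uniform unit vector now give
\begin{equation}
 \E\ell_j\le C/d,\qquad
 \max_j\ell_j\le C(\log d)/d\quad\text{with high probability}.
 \label{eq:ell}
\end{equation}
Since $(\sigma_j^{(i)})^2\ge1/K$, relations \eqref{eq:leverage} and
\eqref{eq:distance} imply
\begin{equation}
 \Omega_{jj}^{(i)}\le\ell_j,\qquad(t_j^{(i)})^2\le C\nu\ell_j.
 \label{eq:t}
\end{equation}

\emph{Step 3. The eligible set and the core.}
Put $\bar\theta_j^{(i)}=\min(\theta_j^{(i)},2\sqrt{\log d})$. Note that
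$\nu/d\le2/(m\wedge d)$. By \eqref{eq:fit-event}, \eqref{eq:ell} and
\eqref{eq:t}, with high probability,
\begin{equation}
 \max_{i,j}\bigl\{|t_j^{(i)}|+|b_j^{(i)}-\bar\theta_j^{(i)}|\bigr\}
 \le\frac{C\log m}{\sqrt{m\wedge d}}=o(\zeta),
 \label{eq:uniform}
\end{equation}
and $\zeta=o(1/s)$ by (C1). We work on this event. No null district is
eligible, and every district with $\min_j\theta_j^{(i)}\ge2\zeta$ is
eligible. With (C4), this proves the last assertion of the theorem.

For $i\in\mathcal I$, Lemma~\ref{lem:tail}(d) shows that $v$ and $w$ change
by bounded factors between $b_j^{(i)}$ and $\bar\theta_j^{(i)}$. We have
$\omega((1-\epsilon)2\sqrt{\log d})\le4/d$, so part (a) gives
\[
 \sum_jv(b_j^{(i)})\le C\{m\,\Gamma((1-\epsilon)\theta^{(i)})+1\}.
\]
If the index on the right is at most $\tau=\eta^4$, this sum is below
$\eta^3m$ for large $m$. Part (b) then gives
$1/D(b_j^{(i)})\le C(\sqrt m+mse^{-s})\le\eta^2m$, where we used
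$\tau\ge1/\log m$. Such a district belongs to the core, so
\begin{equation}
 |\mathcal A|/n\ge\pi(1-\epsilon,\tau)-o(1).
 \label{eq:core-size}
\end{equation}
In the other direction, $\mathcal A$ is contained in the nonrandom set
$\mathcal A^*=\{i\in\Ha:\sum_jv(\bar\theta_j^{(i)})\le C\eta^3m\}$.

\emph{Step 4. The residual count is small.}
By \eqref{eq:t}, \eqref{eq:uniform} and Lemma~\ref{lem:tail}(c), with high
probability,
\[
 G_f\le C\nu\sum_{i\in\mathcal A^*}\sum_j\ell_j\,w(\bar\theta_j^{(i)}).
\]
For $i\in\mathcal A^*$, part (a) of the lemma and the Cauchy--Schwarz
inequality give
$\sum_jw(\bar\theta_j^{(i)})\le C\min\{\eta^3m,(\eta^3md)^{1/2}\}$. Since
$\nu/d=(md)^{-1/2}+m^{-1}$, the right side of the display has expectation
at most $Cm(\eta^{3/2}+\eta^3)$, by \eqref{eq:ell}. Thus $G_f=o_p(m)$. By
\eqref{eq:varT}, $T_f-G_f=o_p(m)$ as well, and so $\widehat N=o_p(m)$.

\emph{Step 5. The final draw.}
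Let $\widehat\pi=|\mathcal A|/n$ and fix $a\in(0,q)$. Recall that
$\delta\to0$ and $|\mathcal I|/n\to1$ in probability. If $\widehat\pi\le a$,
consider selecting $\mathcal I$ with probability $q-\delta$ and nothing
otherwise. This is feasible in \eqref{eq:lp} and has value
$n\{q-o_p(1)\}$. If $\widehat\pi>a$, then
$\widehat{\FDP}(\mathcal A)=o_p(1)$ and
$\widehat{\FDP}(\mathcal I)\le1-\widehat\pi+o_p(1)$. Consider selecting
$\mathcal I$ with probability $\min\{1,(q-a)/(1-\widehat\pi)\}$ and
$\mathcal A$ otherwise. This is feasible with high probability and has
value $n\{\min(1,\widehat\pi+q-a)-o_p(1)\}$.

In both cases the optimum of \eqref{eq:lp} is at least
$n\{\min(1,q+\widehat\pi)-a-o_p(1)\}$. With high probability every selected
district is persistent. Take expectations, apply \eqref{eq:core-size}, and
let $a\downarrow0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:phase}}

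\begin{proof}
Take $\Sigma_0=R$. Conditions (C2) and (C3) hold, with a larger constant
$K$ if needed, because $\sum_iB_i^2/m$ is bounded away from zero. Condition
(C4) holds whenever $\mu/\zeta\to\infty$. For (a) and fixed $B>0$,
\[
 \frac{\log\Gamma(B\mu\one)}{\log d}\longrightarrow
 1-\gamma-B^2+\tfrac12(B-\sqrt{2\gamma})_+^2.
\]
The limit decreases strictly in $B$ and vanishes at $\rho(\gamma)$. Hence
$\pi(1-\epsilon,\tau)\to1-F\{\rho(\gamma)/(1-\epsilon)\}$ and
$\pi(1+\epsilon,1/\tau)\to1-F\{\rho(\gamma)/(1+\epsilon)\}$. Letting
$\epsilon\downarrow0$ proves \eqref{eq:main}.

For (b), $\Gamma((1\pm\epsilon)\theta^{(i)})\asymp d/(m\mu^4B_i^4)$ for
$i\in\Ha$. If $m\mu^4/d\to0$, these indices diverge uniformly, and
Theorem~\ref{thm:converse} applies with $\pi=0$. If $m\mu^4/d\to\infty$,
then $1\le\gamma<3$, so $\mu/\zeta\to\infty$. Theorem~\ref{thm:attain} with
$\tau\ge\max\{1/\log m,(d/m\mu^4)^{1/2}\}$ gives power tending to one. The
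claims for orthant-based rules follow from Proposition~\ref{prop:orthant}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:window}}
\label{app:window}

\begin{proof}
\emph{Step 1. The matrix program.}
The feasible set in \eqref{eq:cR} is bounded, and the objective diverges as
$C$ approaches a singular matrix. Let $C$ be a minimizer and put $c=c(R)$.
The first-order conditions say that
\[
 C^{-1}RC^{-1}RC^{-1}=\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_d),
\]
where $2\lambda_j$ is the multiplier of the $j$th constraint. The left side
is positive definite, so $\lambda_j>0$, $C_{jj}=1$ and
$c=\tr(\Lambda C)=\sum_j\lambda_j$.

Put $B=\Lambda^{1/2}C\Lambda^{1/2}$ and $S=\Lambda^{1/2}R\Lambda^{1/2}$. The
condition becomes $(B^{-1/2}SB^{-1/2})^2=B$, so $S=B^{3/2}$. Jensen's
inequality gives $\lambda_j=S_{jj}\ge B_{jj}^{3/2}=\lambda_j^{3/2}$. Hence
$\lambda_j\le1$ and $\|B\|\le K^{2/3}$. The matrix $RC^{-1}$ is similar to
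$B^{1/2}$, so its eigenvalues are at most $K^{1/3}$. Two applications of the
Cauchy--Schwarz inequality give
\[
 d^2/K\le(\tr R^{1/2})^2\le d\,\tr(RC^{-1})\le d\sqrt{dc}.
\]
Consequently $d/K^2\le c\le d$ and $\tr(RC^{-1})\le Kc$.

\emph{Step 2. A valid rule.}
Let $x^*=\inf_{q<u\le1}\{\Phi^{-1}(q/u)+uh\}$ and fix $x<x^*$. Consider the
rule that selects the fixed set $\Ha$ if
\[
 W=\frac1{\sqrt{2nc}}\sum_{i\in\Ha}
   \bigl\{\|X^{(i)}-\mu\one\|_C^2-\tr(RC^{-1})\bigr\}\le x,
\]
and selects nothing otherwise. Suppose that the means in this set are
actually $\mu\one+t^{(i)}$, and that a fraction $u$ of them are null. Then
$W=W_0+W_1+\beta$, where $W_0$ is the statistic computed from the noise
alone, $W_1$ is linear in the noise, and
$\beta=\sum_i\|t^{(i)}\|_C^2/\sqrt{2nc}$.

The law of $W_0$ does not depend on the means and converges to
$\Normal(0,1)$. Since $C_{jj}=1$, each null district has
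$\|t^{(i)}\|_C^2\ge\mu^2$, so $\beta\ge u\{h+o(1)\}$. Step 1 gives
$\Var W_1\le4K^{1/3}\beta/\sqrt{2nc}$, so $W_1/(1+\beta)\to0$ in probability
uniformly over the means. The FDR is therefore at most
\[
 u\,\Prob(W\le x)\le\max_{0\le u'\le1}u'\,\Phi(x-u'h)+o(1).
\]
The maximum is strictly below $q$ because $x<x^*$. Thus the rule is valid
for all large $m$, and its power at $\Delta$ tends to $\Phi(x)$. Letting
$x\uparrow x^*$ proves the lower bound in \eqref{eq:window}.

\emph{Step 3. A least favorable perturbation.}
Fix $u\in(q,1]$ and $\epsilon>0$ with $u(1-\epsilon)>q$. Draw an index $J$
with $\Prob(J=j)=\lambda_j/c$, and put $y=R^{-1/2}Ce_J$. The first-order
condition gives $\E yy^\T=R^{1/2}C^{-1}R^{1/2}/c$. Hence
$\|\E yy^\T\|_F^2=1/c$ and $\E\|y\|^2\le K$. Let $A$ be the product of
$\one\{\|y\|^2\le K/\epsilon\}$ and an independent Bernoulli$(u)$ variable,
so that $\E A\ge u(1-\epsilon)$. Add to the mean of each district in $\Ha$
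an independent copy of
\[
 t=-(1+\epsilon)\mu\,(ACe_J-\bar t\,),\qquad\bar t=\E(ACe_J).
\]
We can write $\bar t=C\Lambda a/c$ with $a\in[0,1]^d$. Then
\[
 \E\,\bar t_J^{\,2}=\|B\Lambda^{1/2}a\|^2/c^3\le K^{4/3}/c^2\to0.
\]
On $\{A=1\}$ we have $t_J=-(1+\epsilon)\mu(1-\bar t_J)$. A perturbed district
is therefore null with probability $u_m\ge u(1-\epsilon)-o(1)$.

The whitened perturbation $T=R^{-1/2}t$ is centered and satisfies
$\|T\|=O(\mu)$ surely. Its covariance matrix $M$ satisfies
$M\preceq(1+\epsilon)^2\mu^2u\,\E yy^\T$. Along a subsequence,
$n\|M\|_F^2/2\to h_1^2$ with $0\le h_1\le(1+\epsilon)^2uh$.

Let $1+\chi$ be the likelihood ratio for one district, as a function of its
whitened noise $Z$. The component of $\chi$ in the $k$th Hermite chaos has
second moment $\E\langle T,T'\rangle^k/k!$, where $T'$ is an independent
copy of $T$. The first component vanishes. The second is
$(Z^\T MZ-\tr M)/2$, which has variance $\|M\|_F^2/2$ and bounded kurtosis.
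The others have total variance $O(\mu^2)\|M\|_F^2=o(1/n)$. Thus Lindeberg's
condition holds, and under $\Delta$ the log-likelihood ratio of all the data
converges to $\Normal(-h_1^2/2,h_1^2)$.

\emph{Step 4. The upper bound.}
Since $\|T\|=O(\mu)$, the law of a district's data given $t$ is within total
variation distance $O(\mu)$ of its marginal law. Its posterior null
probability therefore differs from $u_m$ by $O(\mu)$ in mean absolute value.
Let $\widehat S$ be valid and let
$\mathcal E=\{|\widehat S\cap\Ha|\ge\epsilon n\}$. Averaging
\eqref{eq:fdp-lower} over the posterior gives
$q\ge u_m\Prob(\mathcal E)-O(\mu)/\epsilon$ under the perturbed law. By
Step 3 and the Neyman--Pearson lemma,
\[
 \Pow_\Delta(\widehat S)\le\epsilon+\Prob_\Delta(\mathcal E)
 \le\epsilon+\Phi\Bigl\{\Phi^{-1}\Bigl(\frac q{u(1-\epsilon)}\Bigr)
       +(1+\epsilon)^2uh\Bigr\}+o(1).
\]
Every subsequence has a further subsequence on which this holds. Let
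$\epsilon\downarrow0$ and minimize over $u$ to obtain \eqref{eq:window}.

\emph{Step 5. The two examples.}
Apply H\"older's inequality for Schatten quasi-norms to
$R=C^{1/2}(C^{-1/2}RC^{-1/2})C^{1/2}$. This gives
$c(R)\ge(\tr R^{2/3})^3/d^2$. Together with $c(R)\le d$, it shows that
$c(I)=d$. For adjacent differences, $R$ has eigenvalues
$1-\cos\{k\pi/(d+1)\}$, $k=1,\ldots,d$, and the same inequality gives the
stated limit as a lower bound.

For the upper bound, $R$ is a principal submatrix of the circulant matrix of
order $d+1$ with eigenvalues $1-\cos\{2k\pi/(d+1)\}$. Add $aI$ to this
circulant, with $a>0$, and call the result $R_a$. The matrix
$C_a=(d+1)R_a^{2/3}/\tr R_a^{2/3}$ has unit diagonal, so its corresponding
principal submatrix is feasible in \eqref{eq:cR}. The minimax formula for
generalized eigenvalues gives
$c(R)\le\tr(R_aC_a^{-1})^2=(\tr R_a^{2/3})^3/(d+1)^2$. Let $a\downarrow0$
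and then $d\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}

\begin{proof}
We use two priors with matching moments, following \citet{lepski1999} and
\citet{cai2011}. For each district, apply Lemma~\ref{lem:embed} with
$\theta=\mu\one$ and $\sigma=1-\epsilon/2$, and take a block $J$ with
$|J|\ge d/k$. Put $\mu'=\mu/\sigma$, so that $\mu'^2\le2\varrho\log d$ for a
fixed $\varrho<1$. Given $p\in[0,1]$, let the $T_j$, $j\in J$, independently
equal $-\mu'$ with probability $p$ and zero otherwise. The mixture
$\E\Normal(T,I_J)$ has likelihood ratio
\[
 f_p=\prod_{j\in J}(1+p\chi_j),\qquad\chi_j=e^{-\mu'Z_j-\mu'^2/2}-1.
\]

Choose $a\in(0,1)$ and $\beta\in(0,1)$ with
$\beta(1+a)\le a\{1-(1+a)\varrho\}$. For complex $w$ we have
$|1+w|\le1+\operatorname{Re}w+2|w|^{1+a}$. Also $\E\chi_j=0$ and
$\E|\chi_j|^{1+a}\le4d^{a(1+a)\varrho}$. For complex $p$ with
$|p|=d^{\beta-1}$, it follows that $\E|f_p|\le(1+8/d)^d\le e^8$. By Cauchy's
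formula, the coefficient of $p^l$ in $f_p$ has $L^1$ norm at most
$e^8d^{(1-\beta)l}$.

Fix an integer $L>2K/\beta$, and take the nodes
$p_l=d^{\beta/4-1}+l\,d^{\beta/2-1}$, $l=0,\ldots,L$. Let $c_l$ be the
Lagrange weights for evaluating a polynomial of degree $L$ at zero from its
values at these nodes. Since $p_0$ is negligible relative to their spacing,
$c_0\to1$ and $c_l\to0$ for $l\ge1$. The measures
\[
 \delta_0+\sum_l(-c_l)_+\delta_{p_l}
 \qquad\text{and}\qquad\sum_l(c_l)_+\delta_{p_l}
\]
have equal moments of orders $0,\ldots,L$. Normalize them to obtain two
priors for $p$. The resulting laws of one district's data are within total
variation distance
\[
 \sum_{l>L}e^8\{(L+1)d^{-\beta/2}\}^l=o(1/m).
\]
Draw $p$ independently across districts. The two joint laws are then within
distance $o(1)$.

Under the second prior $p\ge p_0$, so a district is persistent with
probability at most $e^{-|J|p_0}\to0$. Since
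$\FDP(\widehat S)\ge(|\widehat S|-|\Ha|)/m$, validity gives
$\E|\widehat S|/m\le q+o(1)$. The same bound then holds under the first
prior. That prior has $p=0$ with probability tending to one. With high
probability, it thus produces a matrix in which all but $o(m)$ districts
have $\theta^{(i)}=\mu\one$. At least one such matrix has
$\E_\Delta|\widehat S|/m\le q+o(1)$, and for it $|\Ha|=m-o(m)$.
\end{proof}

\end{document}
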